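# SHARP LIMITS OF MEAN–VARIANCE RULES FOR STATISTICAL SELECTION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For selection among $k\ge3$ designs with independent normal posteriors, we determine how well rules based on each design's mean and variance can imitate the optimal selection policy. The design most likely to be best always maximizes the posterior mean plus a nonnegative, data-dependent multiple of the posterior standard deviation. If the variance replaces the standard deviation, the posterior probability of correct selection can fall by a factor exponential in $k$, however the multiple is chosen. For shortlists generated by $N=k^{o(1)}$ indices fixed in advance, the smallest worst-case loss factor is $k^{(1+o(1))/N}$. For one index and standard deviations within a fixed factor $K>1$, it is $k^{\rho+o(1)}$, where $\rho=(K^2-1)/(K+\sqrt2)^2$. Under normal-Gamma priors, we also show that second-order knowledge gradient allocation is inconsistent for every positive weight on the variance.

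## 1 INTRODUCTION

Ranking and selection uses a limited number of noisy replications to identify the design with the largest mean (Bechhofer et al. 1995). In a Bayesian treatment, each design has a posterior probability of being best (Berger and Deely 1988). Peng et al. (2013, 2016) made the final selection part of the policy and measured performance by the integrated probability of correct selection (IPCS). They showed that the optimal selection need not have the largest posterior mean, because a large posterior variance can also make a design likely to be best.

Peng et al. (2013) drew two devices from this observation. One discards any design whose posterior mean and variance are both exceeded by those of another design; such dominance is also used by Eckman and Henderson (2022). The other is a second-order knowledge gradient (KG) policy, which values a design by a linear combination of its posterior mean and variance. Our first question is whether any tradeoff of this kind is guaranteed to contain the optimal selection.

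The closest results concern approximations. The design most likely to exceed a fixed threshold maximizes the mean plus a multiple of the standard deviation, a fact used in Bayesian optimization (Jones 2001) and stochastic routing (Nikolova et al. 2006). Wang et al. (2016) replace the unknown largest mean by its expectation and show that their surrogate has such a maximizer. Menet et al. (2025) obtain a related estimator from a normalizing threshold. These statements concern surrogates and do not bound the loss in the true probability of correct selection. Our second question is how large that loss must be when the scores are fixed in advance. Kleinberg and Raghu (2018) study a similar question about individual scores for a different objective, team performance.

In this work, we answer both questions for independent normal posteriors and $k\ge3$. The exact optimal selection is always a vertex of the upper convex hull of the points (standard deviation, mean). This strengthens screening by dominance. The standard deviation can be replaced by an increasing function of it if and only if that function is concave. With the variance, even the best multiple for each posterior loses a worst-case factor between $2^{k-3}$ and $2^{k-2}$.

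Our main lower bound covers arbitrary indices of mean and variance. To guarantee a fixed fraction $1/R<1$ of the optimal posterior IPCS, a shortlist needs $(1+o(1))\ln k/\ln R$ indices, and that many suffice. For a single index, we also find the exact loss exponent when the ratio of standard deviations is bounded. To our knowledge, these bounds and the convex hull property are new.

Section 2 sets up the problem. Section 3 gives the structure of the optimal selection policy, and Section 4 gives the bounds for fixed indices. Section 5 treats the second-order KG policy. Section 6 contains numerical illustrations, and Section 7 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge3$ designs with unknown means $\mu_1,\dots,\mu_k$. An allocation policy distributes $T$ replications sequentially, and a selection policy then names one design. The IPCS is the probability, averaged over the prior, that this design has the largest mean.

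Except in Section 5, the means are independent under the final posterior, with
$$\mu_i\sim N(m_i,s_i^2),\qquad s_i>0 .$$
This holds under independent normal priors and independent normal replications with known variances, for every allocation policy. We call $x_i=(m_i,s_i)$ the *type* of design $i$ and $(x_1,\dots,x_k)$ a *configuration*. Probabilities refer to this posterior unless stated otherwise. The posterior IPCS of design $i$ is
$$p_i\triangleq \Pr(\mu_i>\mu_j,\ j\ne i).$$
A design is *optimal* if it attains $p^*\triangleq\max_i p_i$. Note that $p^*\ge1/k$.

An *index* is any real function $I(m,s)$, possibly depending on $k$. It nominates the design with the largest index value, with ties going to the smallest label. Given $N$ indices, the *shortlist policy* selects the nominee with the largest posterior IPCS. Its loss factor, and the best possible loss factor, are
$$R(I_1,\dots,I_N)\triangleq\sup\frac{p^*}{\max\{p_j: j\text{ is nominated}\}},\qquad R_N(k)\triangleq\inf_{I_1,\dots,I_N}R(I_1,\dots,I_N),$$
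where the supremum is over configurations. No other way of choosing among the nominees has a smaller loss factor.

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi=1-\bar\Phi$. Define
$$g(u)\triangleq-\ln\Phi(u),\qquad r(u)\triangleq-g'(u)=\phi(u)/\Phi(u).$$
Direct calculation gives
$$g''(u)=r(u)\,E[u-Z\mid Z<u]=1-\mathrm{Var}(Z\mid Z<u)\in(0,1).$$
Thus $g$ is a strictly convex decreasing bijection from $\mathbb R$ to $(0,\infty)$, and its tangent lines satisfy
$$L_u(v)\triangleq g(u)+r(u)(u-v)\le g(v),\tag{1}$$
with equality only at $v=u$. Since $(\ln r)''=g''-1<0$, the function $r$ is log-concave. A tail integral of a log-concave function is log-concave (Prékopa 1973), so $g$ is log-concave too. Finally, $r$ grows at most linearly, so the expectations below are finite.

## 3 OPTIMAL SELECTION POLICY

Put $M\triangleq\max_j\mu_j$ and $U_i\triangleq(M-m_i)/s_i$. We first express all the $p_i$ through the same random variable $M$. The identity is the expected cumulative hazard formula of competing risks, with time reversed.

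**Lemma 1** For every $i$, $p_i=E[g(U_i)]$.

*Proof.* Let $f_i$ and $F_i$ be the density and distribution function of $\mu_i$. By independence and Tonelli's theorem,
$$p_i=\int\frac{f_i(y)}{F_i(y)}\Pr(M<y)\,dy=E\int_M^\infty\frac{f_i(y)}{F_i(y)}\,dy=E[-\ln F_i(M)].\qquad\square$$

The next lemma is the dominance rule mentioned in Section 1. It is not new, but we include a proof for completeness.

**Lemma 2** If $m_j\ge m_i$ and $s_j>s_i$, then $p_j>p_i$.

*Proof.* Raising $m_j$ increases $p_j$ and decreases $p_i$, so we may assume $m_i=m_j=0$. Let $f$ be the density of $(\mu_j,\mu_i)$. Let $H$ be the distribution function of the largest remaining mean, which is strictly increasing.

The function $d(x,y)=f(x,y)-f(y,x)$ has the sign of $x^2-y^2$, and $d(-y,-x)=-d(x,y)$. Pairing $(x,y)$ with $(-y,-x)$ gives
$$p_j-p_i=\iint_{x>y}H(x)\,d(x,y)\,dx\,dy=\iint_{x>|y|}[H(x)-H(-y)]\,d(x,y)\,dx\,dy>0.\qquad\square$$

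**Proposition 1** Let $i$ be an optimal design, and define
$$\gamma^*\triangleq\frac{E[U_i\,r(U_i)]}{E[r(U_i)]}.$$

(i) For both $\gamma=\gamma^*$ and $\gamma=\max(\gamma^*,0)$, we have $m_j+\gamma s_j<m_i+\gamma s_i$ whenever $x_j\ne x_i$.

(ii) $1/k\le g(\gamma^*)\le4$.

(iii) If $\gamma\ge\gamma^*$ and $j$ maximizes $m_j+\gamma s_j$, then $p_j\ge p^*\,g(\gamma)/g(\gamma^*)$.

*Proof.* Write $U=U_i$. The definition of $\gamma^*$ says that
$$E[r(U)(U-\gamma^*)]=0.\tag{2}$$

(i) We have $s_j(U-U_j)=(m_j-m_i)+(s_j-s_i)U$. If $x_j\neq x_i$, this is almost surely nonzero. Apply (1) with $u=U$ and $v=U_j$, and take expectations. Lemma 1 and (2) give
$$0\ge s_j(p_j-p_i)>E[r(U)]\,\big[(m_j-m_i)+\gamma^*(s_j-s_i)\big].$$
This proves the claim for $\gamma^*$.

Now suppose $\gamma^*<0$, $x_j\ne x_i$ and $m_j\ge m_i$. If $s_j\le s_i$, the inequality just proved is violated. If $s_j>s_i$, Lemma 2 contradicts the optimality of $i$. Hence the claim also holds for $\gamma=0$.

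(ii) By (1) and (2), $g(\gamma^*)\ge E[L_U(\gamma^*)]=p^*\ge1/k$.

For the upper bound, write $U=\max(Z,W)$ with $W$ independent of $Z$, and put $\psi(u)=(u+2)r(u)$. Symmetry of $\phi$ gives
$$E[r(Z)]=\frac12\int\frac{\phi^2}{\Phi\bar\Phi}\ge2\int\phi^2=\frac1{\sqrt\pi}.$$
Integration by parts then gives $E[\psi(Z)]=2E[r(Z)]-E[g''(Z)]\ge2/\sqrt\pi-1>0$.

If $w\ge-2$, then $\psi(\max(Z,w))\ge0$. If $w<-2$, then $\psi(\max(Z,w))\ge\psi(Z)$, because $\psi$ increases on $(-\infty,-2]$. Conditioning on $W$ shows that $E[\psi(U)]\ge0$. Hence $\gamma^*\ge-2$ and $g(\gamma^*)\le g(-2)<4$.

(iii) By (i), we may assume $\delta\triangleq\gamma-\gamma^*>0$. Comparing $i$ and $j$ at the two coefficients shows that $s_j\ge s_i$. Put $\theta=s_i/s_j\in(0,1]$ and $c=g(\gamma)/g(\gamma^*)<1$. The inequality $m_j+\gamma s_j\ge m_i+\gamma s_i$ gives
$$U_j\le\theta U+(1-\theta)\gamma .$$
For $u\in\mathbb R$, let $v=\theta u+(1-\theta)\gamma$ and $v_0=\theta u+(1-\theta)\gamma^*$. We claim that
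$$g(v)\ge c\,L_u(v_0).\tag{3}$$
Setting $u=U$ and taking expectations then finishes the proof. The expectation of the left side is at most $p_j$, and that of the right side is $c\,p^*$ by (2).

If $u\le\gamma^*$, then $v_0\le\gamma^*$ and $v\le v_0+\delta$. Log-concavity gives $g(v)\ge g(v_0+\delta)\ge c\,g(v_0)$, and (1) gives (3).

If $\gamma^*<u\le\gamma$, then $g(v)\ge g(\gamma)=c\,g(\gamma^*)\ge c\,g(v_0)$, and again (1) gives (3).

If $u>\gamma$, consider the zero $w(u)=u+g(u)/r(u)$ of $L_u$. It is increasing in $u$, since $w'=gg''/r^2$. Therefore
$$\frac{L_u(\gamma)}{L_u(\gamma^*)}=\frac{w(u)-\gamma}{w(u)-\gamma^*}\ge\frac{w(\gamma)-\gamma}{w(\gamma)-\gamma^*}=\frac{g(\gamma)}{L_\gamma(\gamma^*)}\ge c,$$
where all denominators are positive. It follows that
$$g(v)\ge L_u(v)=\theta g(u)+(1-\theta)L_u(\gamma)\ge c\,L_u(v_0).\qquad\square$$

*Remark.* Every design that is not a vertex of the upper convex hull of the points $(s_j,m_j)$ can be discarded without loss. By (ii), only coefficients
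$$0\le\gamma\le\Phi^{-1}(e^{-1/k})\le\Phi^{-1}\big(1-1/(k+1)\big)$$
need be considered. This range cannot be shortened below $\Phi^{-1}(1-1/k)$. To see this, take one design of type $(-z,1)$, with $\bar\Phi(z)$ slightly above $1/k$, and $k-1$ designs of type $(0,\varepsilon)$. For small $\varepsilon$, the first design is the only optimal one, and it maximizes $m+\gamma s$ only if $\gamma\ge z$.

We next ask whether the standard deviation can be replaced by another measure of spread. For strictly increasing $\eta:(0,\infty)\to\mathbb R$, let $\mathcal S_\eta$ be the set of designs that maximize $m_j+\gamma\,\eta(s_j)$ for at least one $\gamma\ge0$. Define
$$R^\eta(k)\triangleq\sup\frac{p^*}{\max_{j\in\mathcal S_\eta}p_j}.$$
This is the loss factor when $\gamma$ is tuned perfectly for each configuration.

**Proposition 2**

(i) If $\eta$ is concave, then $R^\eta(k)=1$.

(ii) If $\eta$ is not concave, there is $c>0$ such that $R^\eta(k)\ge k^{c}$ for all large $k$.

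(iii) If $\eta(s)=s^a$ with $a>1$, then $2^{k-3}\le R^\eta(k)\le2^{k-2}$.

*Proof.* (i) Let $i$ be optimal, and let $\gamma\ge0$ be given by Proposition 1(i). There is $\ell>0$ with $\eta(s)-\eta(s_i)\le\ell(s-s_i)$ for all $s$. Hence $i$ maximizes $m_j+(\gamma/\ell)\eta(s_j)$.

(ii) Since $\eta$ is increasing but not concave, there are $t_1<t_2<t_3$ and $\lambda\in(0,1)$ such that
$$\eta(t_2)=(1-\lambda)\eta(t_1)+\lambda\eta(t_3),\qquad(1-\lambda)t_1+\lambda t_3<t_2.$$
Choose $\theta\in(0,1)$ with $(1-\lambda)t_1+\lambda t_3<\theta t_2$, and let $\bar\Phi(z)=1/k$. Take one design of type $B=(-\theta zt_2,t_2)$. Divide the rest as evenly as possible between the types $A=(-zt_1,t_1)$ and $C=(-zt_3,t_3)$.

For every $\gamma$, the index of $B$ is strictly below the average of those of $A$ and $C$ with weights $1-\lambda$ and $\lambda$. Thus $B\notin\mathcal S_\eta$. By symmetry, every other design has posterior IPCS $O(1/k)$. On the other hand, $B$ is best whenever it alone has a positive mean, so
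$$p_B\ge\bar\Phi(\theta z)(1-1/k)^{k-1}=k^{-\theta^2+o(1)}.$$
Any $c\in(0,1-\theta^2)$ works.

(iii) A design $i$ with the largest posterior mean belongs to $\mathcal S_\eta$. Increasing functions of one random variable are positively correlated, so
$$p_i=E\prod_{j\ne i}F_j(\mu_i)\ge\prod_{j\ne i}E[F_j(\mu_i)]\ge2^{-(k-1)}.$$
Every other design has $p_j\le\Pr(\mu_j>\mu_i)\le1/2$. This gives the upper bound.

For the lower bound, let $L>1$ and take one design of each of the types
$$A=(0,1),\qquad B=(-1,L^2),\qquad C=(-S^{(1+a)/2},S),$$
together with $k-3$ designs of type $(-1,L)$. In the $(s^a,m)$ plane, the height of the chord from $A$ to $C$ at any fixed abscissa tends to zero as $S\to\infty$. Thus $\mathcal S_\eta\subseteq\{A,C\}$ for large $S$. Also, $\mu_C\to-\infty$ in probability. Letting first $S\to\infty$ and then $L\to\infty$ gives $p_C\to0$, $p_A\to2^{-(k-2)}$ and $p_B\to1/2$. $\square$

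*Remark.* The upper bound in (iii) uses only $\gamma=0$. In the worst case, a perfectly tuned variance term therefore improves on the posterior mean by at most a factor of two. A perfectly tuned standard deviation term removes the loss entirely.

## 4 INDEX SELECTION POLICIES

The coefficient $\gamma^*$ depends on the whole configuration. We now measure the cost of fixing the indices in advance.

**Proposition 3** For all $k\ge3$ and $N\ge1$,
$$\left(\frac{k}{2(N+1)^2\ln k}\right)^{1/N}\le R_N(k)\le(4k)^{1/N}.$$
The upper bound is guaranteed by the indices $m+\gamma_ns$, where $g(\gamma_n)=4(4k)^{-n/N}$ for $n=1,\dots,N$.

*Proof.* For the upper bound, let $n$ be the first integer with $g(\gamma_n)\le g(\gamma^*)$. By Proposition 1(ii), such an $n\le N$ exists and $g(\gamma^*)\le(4k)^{1/N}g(\gamma_n)$. Since $\gamma_n\ge\gamma^*$, Proposition 1(iii) gives the bound.

For the lower bound, we construct $N+1$ types. One of them is the favorite of no index, and we make that type much better than the others. We may assume $2(N+1)^2\ln k\le k$, since otherwise the bound is trivial.

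Put $\varepsilon=2(N+1)(\ln k)/k$, and let $\Lambda\ge1$ solve $\varepsilon(1+\Lambda+\dots+\Lambda^N)=1$. Then
$$\Lambda^N\ge\frac1{(N+1)\varepsilon}=\frac{k}{2(N+1)^2\ln k},\qquad\Lambda\le k.$$
It suffices to show that every collection of $N$ indices has loss factor at least $\Lambda$.

Define $\pi_l=\varepsilon\Lambda^{N-l}$ for $l=0,\dots,N$, and $q_l=\pi_l/(\pi_0+\dots+\pi_l)$. Thus $q_0=1$, $q_N=\varepsilon$ and
$$q_l\prod_{h>l}(1-q_h)=\pi_l.\tag{4}$$
For a large parameter $S$, introduce the types
$$y_0=(0,1),\qquad y_l=(-z_lS^l,S^l),\quad\text{where }\bar\Phi(z_l)=q_l,\quad l=1,\dots,N.$$
We also use filler designs of type $(-S^{N+1},1)$.

A design of type $y_l$ with $l\ge1$ has mean $S^l(Z-z_l)$, which is positive with probability $q_l$. Suppose a configuration contains a fixed positive number of designs of each type $y_l$. With probability tending to one as $S\to\infty$, the best design has the highest-numbered type among those $y_l$, $l\ge1$, that have a design with a positive mean. If there is no such type, it has type $y_0$.

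Each index has a favorite among $y_0,\dots,y_N$, with ties going to the smallest subscript. Some $y_l$ is the favorite of none. Along a sequence $S\to\infty$, we may take $l$ to be fixed. Label the designs in order of type, with fillers last. Then no design of type $y_l$ is nominated.

*Case $l<N$.* Use $n=\lfloor k/(N+1)\rfloor$ designs of each type $y_h$ with $h<l$, and one design of each type $y_h$ with $h\ge l$. Make the remaining designs fillers. By (4), the posterior IPCS of $y_l$ tends to $\pi_l$, and that of $y_h$ with $h>l$ tends to $\pi_h\le\pi_l/\Lambda$. By symmetry, each design of a lower type has posterior IPCS at most
$$1/n\le2(N+1)/k\le\varepsilon\le\pi_l/\Lambda.$$
The posterior IPCS of each filler tends to zero. The loss factor is therefore at least $\Lambda$.

*Case $l=N$.* Use one design of each lower type and $k-N\ge k/2$ designs of type $y_N$. The limiting posterior IPCS of every nominee is at most
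$$(1-\varepsilon)^{k-N}\le e^{-\varepsilon k/2}\le k^{-2}\le\frac1{k\Lambda}.$$
Since $p^*\ge1/k$, the loss factor is again at least $\Lambda$. $\square$

*Remark.* For $N=k^{o(1)}$, the bounds give $R_N(k)=k^{(1+o(1))/N}$. For fixed $R>1$, the least $N$ with $R_N(k)\le R$ is therefore $(1+o(1))\ln k/\ln R$. Every single index has loss factor at least $k/(8\ln k)$. By comparison, a uniformly random selection has loss factor at most $k$.

For regular indices, optimizing the allocation does not remove the worst-case loss.

**Corollary 1** Fix $T\ge1$ and indices $I_1,\dots,I_N$ that are continuous and strictly increasing in $m$. Let $V^*$ be the optimal IPCS, and let $V$ be the largest IPCS over allocation policies when the shortlist policy makes the selection. The supremum of $V^*/V$ over independent normal priors and known sampling variances equals $R(I_1,\dots,I_N)$.

*Proof.* Applying the shortlist policy after an optimal allocation gives $V\ge V^*/R(I_1,\dots,I_N)$.

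Conversely, take any configuration. Raise $m_1,\dots,m_k$ in turn, each by an amount small enough to preserve all strict inequalities between index values. This removes all ties without changing the nominees, and changes the $p_i$ arbitrarily little. The nominees are now constant in a neighborhood of the configuration.

Use this configuration as the prior, with sampling variance $\sigma^2$ for every design. Under any allocation, the variance of $\mu_i$ decreases by at most $Ts_i^4/\sigma^2$. By the law of total variance, the same quantity bounds the expected squared change in its posterior mean. As $\sigma\to\infty$, the posterior configuration thus converges in probability to the prior one, uniformly over allocation policies. Hence $V$ converges to the largest $p_j$ among the nominees, while $V^*\ge p^*$. $\square$

The lower bound in Proposition 3 uses widely separated variances. For one index, a polynomial loss remains under any fixed bound $K>1$ on the ratio of standard deviations. Let $R_1(k,K)$ be defined like $R_1(k)$, using only configurations with $1\le s_i\le K$ for all $i$.

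**Proposition 4** For fixed $K>1$, as $k\to\infty$,
$$R_1(k,K)=k^{\rho+o(1)},\qquad\rho=\frac{K^2-1}{(K+\sqrt2)^2}.$$
The exponent is attained by the index $m+\gamma s$ with $\gamma=\dfrac{K+1}{K+\sqrt2}\sqrt{2\ln k}$.

*Proof.* Put $b=\sqrt{2\ln k}$ and $\tau=1/(K+\sqrt2)$, so that $\gamma=(K+1)\tau b<b$. Direct calculation gives
$$\gamma^2\,\frac{K-1}{K+1}=\big(Kb-(K-1)\gamma\big)^2-b^2=\rho b^2.\tag{5}$$
We use the standard estimates
$$\bar\Phi(u)\le g(u)\le2\bar\Phi(u)\quad(u\ge0),\qquad u^2/2\le g(u)\le C(1+u^2)\quad(u\le0),$$
where $C$ is an absolute constant. With Mills' ratio they imply that, uniformly for $|u|=O(b)$,
$$\ln g(u)=-(u^+)^2/2+O(\ln b).\tag{6}$$

*Upper bound.* Let $i$ be the nominee and $j$ any design. Translate the means so that $m_i+\gamma s_i=0$. Then $U_i=\gamma+M/s_i$ and $U_j\ge\gamma+M/s_j$.

Put $H=K(b-\gamma)$. Each mean exceeds $H$ with probability at most $\bar\Phi(b)\le1/(2k)$, so $\Pr(M\le H)\ge1/2$. Since $g$ decreases, Lemma 1 gives
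$$p_j\le2E\big[g(\gamma+M/s_j)\mathbf 1\{M\le H\}\big]\le2p_i\sup_{x\le H}\frac{g(\gamma+x/s_j)}{g(\gamma+x/s_i)}.$$
We bound the last ratio in three ranges.

For $0\le x\le H$, it is at most $g(\gamma+x/K)/g(\gamma+x)$. The difference $(\gamma+x)^2-(\gamma+x/K)^2$ increases in $x$ and equals $\rho b^2$ at $H$, by (5).

For $x=-y$ with $0<y\le2K\gamma$, it is at most $g(\gamma-y)/g(\gamma-y/K)$. The difference $((\gamma-y/K)^+)^2-((\gamma-y)^+)^2$ is largest at $y=K\gamma/(K+1)$. There it equals $\rho b^2$, again by (5).

For $x=-y$ with $y>2K\gamma$, it is at most $8K^2C(1+y^2)/y^2$, which is bounded.

By (6), we conclude that $p_j\le k^{\rho+o(1)}p_i$, uniformly over configurations.

*Lower bound.* Let $I$ be any index, and consider the types $A=(0,1)$ and $B=(-(K-1)\gamma,K)$. Fix a small $\varepsilon>0$. Recall that $\bar\Phi(cb)=k^{-c^2+o(1)}$ for fixed $c>0$.

Suppose $I(A)\ge I(B)$. Let design 1 have type $A$ and all others type $B$, so that design 1 is nominated. With $h=K(1-\varepsilon)b-(K-1)\gamma>0$,
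$$p_1\le\bar\Phi(h)+\Phi((1-\varepsilon)b)^{k-1}.$$
The second term decays faster than any power of $k$. Since $p^*\ge1/k$, the loss factor is at least $k^{(h/b)^2-1-o(1)}$. By (5), $(h/b)^2-1\to\rho$ as $\varepsilon\to0$.

Suppose instead that $I(B)>I(A)$. Use one design of type $B$ and $n=\lfloor k^{\tau^2}\rfloor$ designs of type $A$. Let the rest be fillers of type $(-L,1)$, with $L\to\infty$. The nominee is $B$ or a filler. With $h=(1-\varepsilon)\tau b$,
$$p_B\le\bar\Phi\!\left(\frac{h+(K-1)\gamma}{K}\right)+\Phi(h)^n=k^{-(K\tau-\varepsilon\tau/K)^2+o(1)},$$
because the second term again decays faster than any power of $k$. For large $k$ and $L$, each design of type $A$ has posterior IPCS at least $1/(2n)$. As $\varepsilon\to0$, the exponent of the loss factor tends to $(K^2-1)\tau^2=\rho$.

Both estimates are uniform in $I$, which proves the lower bound. $\square$

## 5 MYOPIC ALLOCATION POLICY

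The mean–variance index also enters the second-order KG policy of Peng et al. (2013), which modifies the policy of Frazier et al. (2008). In this section the sampling variances $\sigma_i^2$ are unknown, and the designs have independent normal-Gamma priors with shape parameters greater than one.

Write $(m_i,\kappa_i,\alpha_i,\beta_i)$ for the current hyper-parameters. The posterior of $\mu_i$ is a $t$-distribution with location $m_i$ and squared scale $\vartheta_i=\beta_i/(\alpha_i\kappa_i)$. With $J_i=m_i+\gamma\vartheta_i$, the policy samples a design that maximizes
$$Q_i=E\Big[\max\Big(J_i',\max_{j\ne i}J_j\Big)\Big].$$
Here a prime denotes the value after one more replication of design $i$, and the expectation is under the current predictive distribution. Ties are broken by a rule that does not depend on $T$.

**Proposition 5** For every $\gamma>0$, the second-order KG policy almost surely samples some design only finitely often. Its IPCS has limit superior less than one as $T\to\infty$, even with optimal selection.

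*Proof.* Consider a path on which every design is sampled infinitely often and the strong law holds. Then $m_i\to\mu_i$, $\beta_i/\alpha_i\to\sigma_i^2$ and $\vartheta_i\to0$. Let $l$ be the true best design, and put $D=\max_{j\ne l}J_j$. For some $d>0$, eventually $D\le m_l-d$. For all $j\ne l$, we have $Q_j\ge J_l$.

Drop the subscript $l$ from the hyper-parameters, and let $n$ count the replications of design $l$. Given a new observation $x$, the updates are
$$m'=m+\frac{x-m}{\kappa+1},\qquad\beta'=\beta+\frac{\kappa(x-m)^2}{2(\kappa+1)},\qquad\kappa'=\kappa+1,\qquad\alpha'=\alpha+\frac12.$$
The predictive law of $x-m$ is a centered $t$-distribution with $2\alpha$ degrees of freedom and variance $\beta(\kappa+1)/(\kappa(\alpha-1))$. Hence $\xi=m'-m$ has mean zero and $E[\xi^4]=O(n^{-4})$. Moreover,
$$E[\vartheta']=\vartheta\,\frac{\alpha(\alpha-1/2)}{(\alpha-1)(\alpha+1/2)}\,\frac{\kappa}{\kappa+1}=\vartheta\big(1-n^{-1}+O(n^{-2})\big).$$
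Since $J_l'\ge m+\xi$, we have $(D-J_l')^+\le(|\xi|-d)^+\le\xi^4/d^3$. Therefore
$$Q_l-J_l=\gamma\,E[\vartheta'-\vartheta]+E[(D-J_l')^+]=-\frac{\gamma\sigma_l^2+o(1)}{n^2}<0$$
eventually. Design $l$ is then never sampled again, a contradiction.

On almost every path, some design $h$ thus ends with a fixed $t$ posterior. Each other posterior converges to a point mass or to a fixed $t$-distribution. By independence, $p_h$ converges to a number in $(0,1)$. Since $p^*\le\max(p_h,1-p_h)$, we have $\limsup p^*<1$ almost surely. The reverse Fatou lemma completes the proof. $\square$

## 6 NUMERICAL EXAMPLE

The values in this section follow from the formulas above and involve no simulation.

First, let $(m_i,s_i)=(1/i,\,i)$ for $i=1,\dots,k$. Dominance eliminates no design. The points lie on a strictly convex curve, so Proposition 1 eliminates all but designs $1$ and $k$.

Next, let $k=12$, with one design of type $A=(0,1)$, ten of type $B=(-1,100)$, and one of type $C=(-5\times10^5,10^5)$. Then
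$$p_A\le\bar\Phi(4)+\Phi(0.05)^{10}<0.0015,\qquad p_C<10^{-6},\qquad p_B>0.099.$$
The index $m+\gamma s^2$ ranks $B$ at least as high as $A$ only when $\gamma\ge1/9999$, and then it ranks $C$ above both. Every choice of $\gamma$ therefore loses a factor greater than 60. The index $m+s$ selects an optimal design.

For $k=10^6$, Proposition 3 shows that every single index has loss factor above 9000. Eight indices cannot guarantee half of the optimal posterior IPCS, whereas 22 can. Table 1 evaluates Proposition 4.

Table 1: Optimal exponent and coefficient for a single index.

| $K$ | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|
| $\rho$ | 0.147 | 0.257 | 0.583 | 0.760 |
| $\gamma/\sqrt{2\ln k}$ | 0.858 | 0.879 | 0.935 | 0.964 |

## 7 CONCLUSION

For independent normal posteriors, the optimal selection maximizes a tradeoff between mean and standard deviation. A tradeoff between mean and variance can miss it by an exponential factor. No single fixed index is adequate in the worst case, and a logarithmic number of indices is necessary and sufficient for a fixed loss factor.

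The bounds for selection are worst-case statements over configurations, and Corollary 1 realizes them with very noisy replications. They do not describe a fixed problem with a growing budget. We leave open the corresponding bounds for $t$ posteriors, and the exponent for several indices when the variance ratio is bounded.
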